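# The Exact Privacy Cost of Omitting Records: Tight Suppression Theorems for Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppression deletes records, possibly depending on the whole database, before a differentially private (DP) mechanism is run. Miranda-Pascual, Parra-Arnau, and Strufe bounded the privacy parameters of this composition for arbitrary suppression algorithms, but their bound is not tight in general. We replace it with an exact characterization that holds for every suppression algorithm and all $(\varepsilon,\delta)$.

We then treat their outlier-score suppression, whose deletion probabilities range over $[m,M]$. The previous bound on $\varepsilon$ was verified numerically on a grid and never falls below $M/m-1$. We determine the optimal parameter in closed form. It equals $(1-m)\varepsilon+O(\varepsilon^2)$, so to first order this suppression amplifies privacy as much as Poisson sampling at rate $1-m$. We also prove, and strictly improve, the conjectured extension of the earlier bound beyond the grid.

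## 1 Introduction

Running a DP mechanism $\mathcal M$ on a uniform sample of the data strengthens its guarantee by a precisely known amount [1, 12]. A curator may prefer to choose the omitted records, for instance by removing outliers. Such a *suppression algorithm* $\mathcal S$ is harder to analyze, because one new record can change the treatment of all the others.

The suppression theorem of Miranda-Pascual, Parra-Arnau, and Strufe [13] bounds the parameters of $\mathcal M\circ\mathcal S$ independently of the choice of $\mathcal M$. It uses the privacy of $\mathcal M$ to hide the new record. Changes in the treatment of the remaining records, however, are charged as though the retained set were published. The bound can therefore stay large even when $\mathcal M$ reveals almost nothing.

This raises a question: *how much of the reported privacy cost is real?* Our contributions answer it at three levels.

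- For every $\mathcal S$ and all $(\varepsilon,\delta)$, we characterize exactly the guarantees that $\mathcal M\circ\mathcal S$ satisfies for all $(\varepsilon,\delta)$-DP mechanisms $\mathcal M$ (Theorems 3.1 and 3.2). No support condition is needed.
- For independent deletions with database-dependent probabilities, we give a product formula that is exact in pure DP (Theorem 3.3).
- For outlier-score suppression, we solve the remaining optimization over all databases and distances (Theorem 3.4). We also prove a strict strengthening of the bound conjectured in [13] (Theorem 3.5).

The difference can be large. With deletion probabilities in $[0.1,0.9]$ and a $0.25$-DP mechanism, the earlier bound exceeds $8$. The optimal parameter is approximately $0.249$.

## 2 Preliminaries and Background

### 2.1 Differential Privacy and Suppression

Databases are finite multisets over a universe $\mathcal X$, and the domain $\mathbb D$ is closed under taking subdatabases. We write $D_{+y}=D\uplus\{y\}$. Two databases are *neighbors* if $|D\triangle D'|=1$. For $\varepsilon\ge0$ and $\delta\in[0,1]$, a mechanism is $(\varepsilon,\delta)$-DP [9] if
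$$\Pr\{\mathcal M(D)\in A\}\le e^\varepsilon\Pr\{\mathcal M(D')\in A\}+\delta$$
for all neighbors $D,D'$ and events $A$. Throughout,
$$K=e^\varepsilon-1,\qquad G_k=\sum_{j=0}^{k-1}e^{j\varepsilon}.$$

A suppression algorithm maps each $D$ to a random subdatabase $\mathcal S(D)\subseteq D$. For fixed $\mathcal S$ and $\varepsilon$, we call $(\lambda,\gamma)$ *valid* if $\mathcal M\circ\mathcal S$ is $(\ln\lambda,\gamma\delta)$-DP for every $\delta$ and every $(\varepsilon,\delta)$-DP mechanism $\mathcal M$. The mechanism-independent bounds of [13] all have this form.

Let $d\le1$ be a distance on $\mathcal X$, let $0<m\le M<1$, and put $\Delta=M-m$. *Outlier-score suppression* [13] deletes each $x\in D$ independently with probability
$$z_D(x)=m+\frac{\Delta}{|D|}\sum_{x'\in D}d(x,x').$$

### 2.2 Sampling and Suppression in DP

For Poisson sampling at rate $q$, Li et al. [12] prove that $(1+Kq,q)$ is valid. Balle et al. [1] show that this is tight and treat other schemes under a compatibility condition on couplings. Schuchardt et al. [14] extend their approach to mechanism-specific bounds through conditional optimal transport. Bun et al. [3] show that data-dependent survey designs can degrade privacy. Fay et al. [10] study importance sampling, and Hu et al. [11] study non-private preprocessing.

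**The bounds we improve.** For the addition of a record $y$, and under a support condition, the suppression theorem [13, Section 5.2] gives the multiplicative constant $\max_C R(C)$, where
$$R(C)=\frac{\Pr\{\mathcal S(D_{+y})=C\}+e^\varepsilon\Pr\{\mathcal S(D_{+y})=C_{+y}\}}{\Pr\{\mathcal S(D)=C\}}.\tag{1}$$
A similar expression covers removal. An extension drops the support condition by assigning to each possible output on one database an output on the other.

For outlier-score suppression, [13, Section 5.3] states the guarantee $(\varepsilon_{\rm old},(1-m)\delta)$ with $\varepsilon_{\rm old}=\max_{r\in[0,1]}\max\{l_1(r),l_2(r),l_3\}$. We need only the following values:
$$\begin{aligned}
l_1(r)&=\ln\big(1+K(1-m-\Delta r)\big)+\frac{\Delta r}{m}+\frac{\Delta r(1-r)}{1-m-\Delta r},\\
l_2(0)&=\ln\Big(1+K\big(1-\tfrac{m+M}{2}\big)\Big)+\frac{\Delta}{2(1-M)},\\
l_3&=\ln\frac{1+K}{1+KM}+\frac{\Delta}{1-m}.
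\end{aligned}$$
That guarantee is checked by computer on a finite parameter grid and conjectured elsewhere.

**Where our tools come from.** Our general theorem is a Kantorovich-type duality. Its pure-DP case corresponds to the duality for the multiplicative Kantorovich metric of Chatzikokolakis et al. [4]; see also [5]. Pairs of measures with one prescribed marginal each appear in approximate liftings [2] and unbalanced transport [6]. We also use the iterated form of group privacy [8] and the extension of one-bit mechanisms along the neighborhood graph [7, 15]. Absorbing $\delta$ by an additive shift is a standard device.

## 3 The Exact Effect of Suppression on Privacy

We begin with arbitrary algorithms and then specialize. **The proofs are collected in Appendix A.**

### 3.1 Arbitrary Suppression

If an event has probability $s$ on one database, $(\varepsilon,\delta)$-DP limits its probability on a neighbor to
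$$\varphi(s)=\min\{1,\ e^\varepsilon s+\delta,\ 1-e^{-\varepsilon}(1-\delta-s)\}.$$
Let $\varphi^k$ be the $k$-fold iterate, with $\varphi^0(s)=s$. For $a,b\ge0$, define
$$H_k(a,b)=\max_{s\in[0,1]}\big(a\varphi^k(s)-bs\big).$$

Fix an ordered pair of neighbors $(D,D')$, and let $\mu,\nu$ be the laws of $\mathcal S(D),\mathcal S(D')$. A *plan* is a pair of nonnegative arrays $\pi,\pi'$ on $\operatorname{supp}\mu\times\operatorname{supp}\nu$ with
$$\sum_{C'}\pi(C,C')=\mu(C),\qquad\sum_C\pi'(C,C')=\nu(C').$$
Put
$$T_{D,D'}(\lambda)=\min_{(\pi,\pi')}\sum_{C,C'}H_{|C\triangle C'|}\big(\pi(C,C'),\lambda\pi'(C,C')\big).$$

**Theorem 3.1 (Exact suppression theorem).** *Let $\mathcal S$ be any suppression algorithm. The composition $\mathcal M\circ\mathcal S$ is $(\varepsilon',\delta')$-DP for every $(\varepsilon,\delta)$-DP mechanism $\mathcal M$ if and only if*
$$\delta'\ge\sup_{D,D'\text{ neighbors}}T_{D,D'}(e^{\varepsilon'}).$$
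*For each pair, a mechanism with a one-bit output attains $T_{D,D'}(e^{\varepsilon'})$.*

For guarantees of the form used in [13], the characterization simplifies.

**Theorem 3.2 (All valid pairs).** *A pair $(\lambda,\gamma)$ is valid if and only if every ordered pair of neighbors admits an array $\pi\ge0$ on $\operatorname{supp}\mu\times\operatorname{supp}\nu$, with row sums $\mu$, such that*
$$\sum_C\pi(C,C')e^{\varepsilon|C\triangle C'|}\le\lambda\nu(C')\ \text{ for all }C',\qquad\sum_{C,C'}\pi(C,C')G_{|C\triangle C'|}\le\gamma.\tag{2}$$
*Moreover, if $\varepsilon>0$ and $\mathcal M\circ\mathcal S$ is $(\ln\lambda)$-DP for every $\varepsilon$-DP mechanism $\mathcal M$, then $(\lambda,(\lambda-1)/K)$ is valid.*

Thus the assignment method of [13] becomes exact once assignments may be randomized. Formula (1) corresponds to the array that changes only $y$. This choice is strictly suboptimal for a pair whenever $R$ is nonconstant (Remark A.2).

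### 3.2 Independent Suppression

Suppose that $\mathcal S$ deletes each $x\in D$ independently with an arbitrary probability $z_D(x)\in(0,1)$. Let $\varepsilon>0$ and $0\le\sigma\le1/K$. For the neighbors $D$ and $D_{+y}$, set
$$q=1-z_{D_{+y}}(y),\qquad\tilde q=\frac{q}{1+K(1-q)},\qquad\rho_\sigma(a,b)=\max\Big\{\frac{\sigma+a}{\sigma+b},\frac{\sigma+1-a}{\sigma+1-b}\Big\},$$
and
$$\lambda_\sigma^+=(1+Kq)\prod_{x\in D}\rho_\sigma\big(z_{D_{+y}}(x),z_D(x)\big),\qquad\lambda_\sigma^-=(1+K\tilde q)\prod_{x\in D}\rho_\sigma\big(z_D(x),z_{D_{+y}}(x)\big).$$

**Theorem 3.3 (Product formula).** *Every $(\varepsilon,\delta)$-DP mechanism satisfies*
$$\Pr\{\mathcal M(\mathcal S(D_{+y}))\in A\}\le\lambda_\sigma^+\Pr\{\mathcal M(\mathcal S(D))\in A\}+\delta\big[(1-\sigma K)q+\sigma(\lambda_\sigma^+-1)\big].$$
*The same holds with the databases exchanged and $\lambda_\sigma^-$ in place of $\lambda_\sigma^+$. If $\delta=0$, $\sigma=1/K$, and $y\notin D$, each inequality is an equality for some $\varepsilon$-DP mechanism and some event of positive probability.*

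At $\sigma=0$, the products are the multiplicative constants of [13]. Increasing $\sigma$ lets $\mathcal M$ hide the changes to the other records as well.

### 3.3 Outlier-Score Suppression

For outlier scores, the products must still be maximized over databases of every size in every metric space. Two configurations turn out to be extremal. In the first, all old records coincide. In the second, they are at mutual distance $1$, and the new record is at distance $1/2$ from each of them.

**Theorem 3.4 (Optimal outlier-score parameter).** *Let $\varepsilon>0$, let $a$ be the median of $m$, $1-m$, and $M$, and put $\varepsilon^*=\max\{\varepsilon_{\rm I},\varepsilon_{\rm II}\}$, where*
$$\begin{aligned}
\varepsilon_{\rm I}&=\ln\big(1+K(1-a)\big)+\frac{K(a-m)}{1+Km},\\
\varepsilon_{\rm II}&=\ln\Big(1+K\big(1-\tfrac{m+M}{2}\big)\Big)+\frac{K(M-m)}{2\big(1+K(1-M)\big)}.
\end{aligned}$$

1. *For every distance $d\le1$ and every $(\varepsilon,\delta)$-DP mechanism $\mathcal M$, the composition $\mathcal M\circ\mathcal S$ is $\big(\varepsilon^*,\ \delta\,\frac{e^{\varepsilon^*}-1}{e^\varepsilon-1}\big)$-DP.*
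2. *Let $\mathbb D$ contain all databases over $[0,1]^{\mathbb N}$, with the supremum distance. For every $\varepsilon'<\varepsilon^*$, there are an $\varepsilon$-DP mechanism $\mathcal M$ and a $\delta'>0$ such that $\mathcal M\circ\mathcal S$ is not $(\varepsilon',\delta')$-DP.*
3. *If $m+M\le1$, then $\varepsilon^*=\varepsilon_{\rm I}$, and part 2 holds over every metric space of diameter $1$.*

In particular,
$$\ln\big(1+(1-m)K\big)\le\varepsilon^*\le(1-m)K.\tag{3}$$
The factor multiplying $\delta$ is therefore $(1-m)(1+O(\varepsilon))$. No valid factor is below $1-m$, and the two optimal values cannot always be achieved together (Remark A.6). The next theorem keeps the factor at exactly $1-m$.

**Theorem 3.5 (Improvement at unchanged $\delta$).** *Let $\varepsilon>0$, and define*
$$\varepsilon_0=\max\Big\{\max_{r\in[0,1]}\Big[\ln\big(1+K(1-m-\Delta r)\big)+\frac{\Delta r}{m}\Big],\ l_2(0),\ l_3\Big\},$$
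$$\omega=(1-m)Ke^{K\Delta},\qquad\varepsilon^\dagger=\ln\frac{e^{\varepsilon^*}+\omega e^{\varepsilon_0}}{1+\omega}.$$
*For every $(\varepsilon,\delta)$-DP mechanism, $\mathcal M\circ\mathcal S$ is $(\varepsilon^\dagger,(1-m)\delta)$-DP. If $m<M$, then $\varepsilon^\dagger<\varepsilon_0\le\varepsilon_{\rm old}$. For fixed $m$ and $M$, we have $\varepsilon^\dagger=O(\varepsilon)$ as $\varepsilon\to0$.*

Letting $\varepsilon\to0$ shows that a $(0,\delta)$-DP mechanism becomes $(0,(1-m)\delta)$-DP. The guarantee conjectured in [13] therefore holds for all parameters.

When $m+M>1$, particular distances can do better than the worst case. One example is the distance used for the mode experiments in [13].

**Proposition 3.6 (Discrete distance).** *If $d$ is the discrete distance and $m\ge1/2$, then $(1+K(1-m),\,1-m)$ is valid for every $\varepsilon>0$ and every $M\in[m,1)$. Neither entry can be lowered.*

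### 3.4 The Impact of the Exact Bounds

Table 1 compares the pure-DP parameters.

| $(m,M)$ | $\varepsilon$ | $\varepsilon_{\rm old}$ | $\varepsilon^*$ |
|---|---|---|---|
| $(0.1,0.9)$ | $0.25$ | $\ge8.02$ | $0.249$ |
| $(0.1,0.9)$ | $1$ | $\ge8.15$ | $1.332$ |
| $(0.3,0.7)$ | $0.25$ | $\ge1.41$ | $0.186$ |
| $(0.3,0.7)$ | $1$ | $\ge1.74$ | $0.869$ |
| $(0.5,0.9)$ | $0.25$ | $\ge2.08$ | $0.137$ |
| $(0.5,0.9)$ | $1$ | $\ge2.41$ | $0.709$ |

*Table 1: The third column uses $\varepsilon_{\rm old}\ge\max\{l_1(1),l_2(0)\}$. The last column is rounded.*

In five rows, an apparent degradation is in fact an amplification. The second row shows that real degradation also occurs.

Since $\varepsilon_{\rm old}\ge M/m-1$, the earlier bound cannot certify any smaller privacy target, however much noise is added. By (3), every positive target is attainable. In pure DP, calibrating with $\varepsilon_{\rm old}$ adds more noise than necessary whenever $m<M$.

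## 4 Conclusion

We have characterized the worst-case privacy of every suppression algorithm and found the optimal $\varepsilon$ of outlier-score suppression. At small $\varepsilon$, most of the cost previously attributed to targeting outliers comes from the analysis.

Two questions remain. We have no closed form for the entire optimal tradeoff between $\lambda$ and $\gamma$ for outlier scores. We have also not repeated the utility experiments of [13] with the exact calibration, and we make no claim that their conclusion changes.

## Ethical Considerations

This work is theoretical and uses no personal data. Its guarantees require the retained set and the deletion probabilities to stay secret.

## Open Science

No proof relies on computation. Table 1 is obtained by substitution into the stated formulas.

## Appendix A: Proofs and Additional Remarks

### A.1 Proofs of Section 3.1: Arbitrary Suppression

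The function $\varphi$ is continuous, concave, and nondecreasing, and satisfies $\varphi(s)\ge s$. Its iterates inherit these properties. Also, $\varphi(s)=e^\varepsilon s+\delta$ for $s\le(1-\delta)/(1+e^\varepsilon)$.

Call $f:\mathbb D\to[0,1]$ *admissible* if $f(C)\le\varphi(f(C'))$ for all neighbors $C,C'$.

**Lemma A.1.** *A function $f$ is admissible if and only if $f(C)=\Pr\{\mathcal M(C)\in A\}$ for some $(\varepsilon,\delta)$-DP mechanism $\mathcal M$ and event $A$. In that case, $f(C)\le\varphi^{|C\triangle C'|}(f(C'))$ for all $C,C'\in\mathbb D$.*

*Proof.* The DP inequalities for $A$ and its complement are together equivalent to admissibility. Given an admissible $f$, output $1$ with probability $f(C)$ and $0$ otherwise. For the last claim, iterate along a shortest path through $C\cap C'$, which stays in $\mathbb D$. ∎

**Proof of Theorem 3.1.** By Lemma A.1, it suffices to show that
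$$\max_{f\text{ admissible}}\big(\mathbb E_\mu f-\lambda\mathbb E_\nu f\big)=T_{D,D'}(\lambda).$$
For any plan and any admissible $f$,
$$\mathbb E_\mu f-\lambda\mathbb E_\nu f=\sum_{C,C'}\big[\pi(C,C')f(C)-\lambda\pi'(C,C')f(C')\big].$$
Lemma A.1 bounds each summand by the corresponding $H$-term. This proves "$\le$".

For the converse, let $\mathcal Q$ be the set of pairs of arrays $(s,t)$ with
$$0\le s(C,C')\le1,\qquad0\le t(C,C')\le\varphi^{|C\triangle C'|}(s(C,C')).$$
Both $\mathcal Q$ and the set of plans are compact and convex. The minimax theorem for bilinear functions gives
$$\begin{aligned}
T_{D,D'}(\lambda)&=\min_{(\pi,\pi')}\max_{(s,t)\in\mathcal Q}\sum_{C,C'}(\pi t-\lambda\pi's)(C,C')\\
&=\max_{(s,t)\in\mathcal Q}\Big[\sum_C\mu(C)\min_{C'}t(C,C')-\lambda\sum_{C'}\nu(C')\max_Cs(C,C')\Big].
\end{aligned}$$
Take a maximizer, put $b(C')=\max_Cs(C,C')$, and define on all of $\mathbb D$
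$$f(X)=\min_{C'\in\operatorname{supp}\nu}\varphi^{|X\triangle C'|}(b(C')).$$
If $X,X'$ are neighbors and $C'$ attains the minimum for $X'$, then
$$f(X)\le\varphi^{|X'\triangle C'|+1}(b(C'))=\varphi(f(X')).$$
So $f$ is admissible. Furthermore, $f(C')\le b(C')$ on $\operatorname{supp}\nu$, and $f(C)\ge\min_{C'}t(C,C')$ on $\operatorname{supp}\mu$. Hence $\mathbb E_\mu f-\lambda\mathbb E_\nu f\ge T_{D,D'}(\lambda)$. ∎

**Proof of Theorem 3.2.** Write $k=|C\triangle C'|$. For sufficiency, sum the inequalities $f(C)\le e^{\varepsilon k}f(C')+G_k\delta$ with weights $\pi(C,C')$ and apply (2).

For necessity, fix a pair of neighbors. Only finitely many $k$ occur, so there are $s_0,\delta_0>0$ such that
$$\varphi^k(s)=e^{\varepsilon k}s+G_k\delta$$
for all these $k$, all $s\le s_0$, and all $\delta\le\delta_0$. For $0<\delta\le\delta_0$, Theorem 3.1 supplies a plan of cost at most $\gamma\delta$.

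Taking $s=0$ shows that every $H$-term is nonnegative and that $\sum\pi G_k\le\gamma$. Taking $s=s_0$ then gives
$$\pi(C,C')e^{\varepsilon k}-\lambda\pi'(C,C')\le\gamma\delta/s_0.$$
A limit point of these plans as $\delta\to0$ satisfies $\sum\pi G_k\le\gamma$ and $\pi e^{\varepsilon k}\le\lambda\pi'$. Summing the latter over $C$ gives (2).

For the last claim, Theorem 3.1 at $\delta=0$ gives a plan of cost zero. Again $\pi e^{\varepsilon k}\le\lambda\pi'$, so the first condition of (2) holds. Also, $\sum\pi G_k=(\sum\pi e^{\varepsilon k}-1)/K\le(\lambda-1)/K$. ∎

**Remark A.2 (Strict looseness of (1)).** Let $\delta=0$ and $y\notin D$. Assume the support condition of [13], that $\mathcal S(D_{+y})\setminus\{y\}$ and $\mathcal S(D)$ have the same support. Let $\mu$ be the law of $\mathcal S(D)$, and suppose that $R(C_0)<R_{\max}$ for some $C_0$ in this support.

Every admissible $f$ satisfies $f(C_0)\ge e^{-\varepsilon|D|}\mathbb E_\mu f$. Consequently,
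$$\mathbb Ef(\mathcal S(D_{+y}))\le\mathbb E_\mu[Rf]\le\big[R_{\max}-(R_{\max}-R(C_0))\mu(C_0)e^{-\varepsilon|D|}\big]\mathbb E_\mu f.$$

### A.2 Proof of Section 3.2: Independent Suppression

**Proof of Theorem 3.3.** Regard the copies of a record as separate coordinates. Let $\mathbb E$ and $\mathbb E'$ denote expectation over subsets of $D$, with deletion probabilities $z_D$ and $z_{D_{+y}}$ respectively. Let $\Lambda^\pm$ be the product over $x\in D$ in $\lambda^\pm_\sigma$.

We claim that if $g\ge0$ and $\sigma g(C)\le(1+\sigma)g(C')$ for all neighboring subsets of $D$, then
$$\mathbb E'g\le\Lambda^+\mathbb Eg,\qquad\mathbb Eg\le\Lambda^-\mathbb E'g.\tag{4}$$
Change the deletion probabilities one coordinate at a time. Averaging over the other coordinates preserves the hypothesis on $g$. The resulting pair of values (deleted, retained) is therefore
$$c_1(1+\sigma,\sigma)+c_2(\sigma,1+\sigma)\qquad\text{with }c_1,c_2\ge0.$$
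Its mean at deletion probability $z$ is $c_1(\sigma+z)+c_2(\sigma+1-z)$. Replacing $z=b$ by $z=a$ multiplies this mean by at most $\rho_\sigma(a,b)$. This proves (4).

Now let $f(C)=\Pr\{\mathcal M(C)\in A\}$ and $\bar f(C)=(1-q)f(C)+qf(C_{+y})$. The probabilities to be compared are $\mathbb Ef$ and $\mathbb E'\bar f$. The DP inequalities for $C$ and $C_{+y}$ give
$$\bar f\le(1+Kq)f+q\delta,\qquad f\le(1+K\tilde q)\bar f+\tilde q\delta.$$
Since $\sigma K\le1$, neighbors $C,C'$ satisfy
$$\sigma\big(f(C)+\sigma\delta\big)\le\sigma(1+K)f(C')+\sigma\delta+\sigma^2\delta\le(1+\sigma)\big(f(C')+\sigma\delta\big).$$
Thus (4) applies to $f+\sigma\delta$ and, by averaging, to $\bar f+\sigma\delta$. We obtain
$$\begin{aligned}
\mathbb E'\bar f&\le(1+Kq)\big[\Lambda^+(\mathbb Ef+\sigma\delta)-\sigma\delta\big]+q\delta,\\
\mathbb Ef&\le(1+K\tilde q)\big[\Lambda^-(\mathbb E'\bar f+\sigma\delta)-\sigma\delta\big]+\tilde q\delta.
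\end{aligned}$$
Expanding and using $\tilde q\le q$ gives both inequalities.

For equality, let $U$ consist of $y$ and all copies of those $x\in D$ with $z_{D_{+y}}(x)\le z_D(x)$. The function
$$f(C)=\frac{e^{-\varepsilon|C\triangle U|}}{1+e^\varepsilon}$$
is admissible for $\delta=0$ and factorizes over the coordinates of $D_{+y}$. At deletion probability $z$, a coordinate contributes the mean $e^{-\varepsilon}(1+K(1-z))$ if it lies in $U$, and $e^{-\varepsilon}(1+Kz)$ otherwise. On input $D$, the coordinate $y$ has $z=1$. The ratio of the two expectations is therefore $\lambda^+_{1/K}$. Replacing $U$ by $D_{+y}\setminus U$ gives $\lambda^-_{1/K}$ in the other direction. ∎

### A.3 Proofs of Section 3.3: Outlier-Score Suppression

If $m=M$, every factor $\rho_\sigma$ equals $1$, and the statements reduce to Theorem 3.3 with $q=1-m$. Assume from now on that $m<M$. Fix $\sigma\in[0,1/K]$ and put
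$$\alpha=\frac{\sigma+m}{\Delta},\qquad\beta=\frac{\sigma+1-M}{\Delta},\qquad c=\frac{1/K+1-M}{\Delta}\ge\beta.$$
For $r\in[0,1]$, define
$$L(r)=\ln\big(1+K(1-m-\Delta r)\big)=\ln\big(K\Delta(c+1-r)\big),\qquad\tilde L(r)=\ln\frac{1+K}{1+K(m+\Delta r)}.$$
The function $\tilde L$ is convex. Also $\tilde L\le L$, because $(1+Kz)(1+K(1-z))\ge1+K$ for $z\in[0,1]$. Finally, set
$$F(r,p)=L(r)+\frac{r-p}{\alpha+p}+\frac p\beta,$$
$$E_1=\max_{r\in[0,1]}F(r,0),\qquad E_2=F(\tfrac12,\tfrac12),\qquad E_3=\tilde L(1)+\frac1{\beta+1}.$$

The first lemma reduces an arbitrary configuration to two numbers. Its key point is that a record can move the other scores only by as much as its own retention probability falls.

**Lemma A.3.** *For every $D$ and $y$, there are $r\in[0,1]$ and $0\le p\le\min\{r,1-r\}$ such that*
$$q=1-m-\Delta r,\qquad\sum_{x\in D}|z_{D_{+y}}(x)-z_D(x)|\le\Delta r,\tag{5}$$
$$\ln\lambda_\sigma^+\le F(r,p),\qquad\ln\lambda_\sigma^-\le\tilde L(r)+\frac{r}{\min\{\alpha,\beta\}+r}.\tag{6}$$

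*Proof.* For $D=\varnothing$, take $r=p=0$. Otherwise, let $D=\{x_1,\dots,x_N\}$ and $n=N+1$, and write
$$u_i=d(x_i,y),\qquad w_i=\frac1N\sum_jd(x_i,x_j),$$
$$r=\frac1n\sum_iu_i,\qquad p=\frac1n\sum_i(w_i-u_i)_+,\qquad p'=\frac1n\sum_i(u_i-w_i)_+.$$
Then $q=1-m-\Delta r$ and $z_D(x_i)=m+\Delta w_i$. Likewise, $z_{D_{+y}}(x_i)=m+\Delta w_i'$, where $w_i'=w_i+(u_i-w_i)/n$.

Averaging $|d(x_i,y)-d(x_i,x_j)|\le u_j$ over $j$ gives
$$v_i:=\frac Nn|u_i-w_i|\le r.$$
Hence $p+p'=\frac1N\sum_iv_i\le r$, which proves (5). Since $w_i\le1$, we also have $p\le\frac1n\sum_i(1-u_i)\le1-r$.

Averaging $d(x_j,x_k)\le d(x_j,x_i)+d(x_i,x_k)$ over $j$ and $k$ gives, for every $i$,
$$2w_i\ge\frac1N\sum_jw_j\ge\frac1n\sum_jw_j=r+p-p'\ge2p.$$

The factor of $x_i$ in $\lambda^+_\sigma$ is exactly
$$1+\frac1n\Big[\frac{(u_i-w_i)_+}{\alpha+w_i}+\frac{(w_i-u_i)_+}{\beta+1-w_i}\Big].\tag{7}$$
Using $\ln(1+x)\le x$ and $p\le w_i\le1$, we obtain
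$$\ln\lambda_\sigma^+\le L(r)+\frac{p'}{\alpha+p}+\frac p\beta\le F(r,p).$$

For $\lambda_\sigma^-$, there are two cases.

- If $w_i\ge u_i$, the factor of $x_i$ is $1+\frac{v_i}{N(\alpha+w_i')}$, and $w_i'=u_i+v_i\ge v_i$.
- If $w_i<u_i$, it is $1+\frac{v_i}{N(\beta+1-w_i')}$, and $1-w_i'=1-u_i+v_i\ge v_i$.

Since $v_i\le r$, each factor is at most $1+\frac{r}{N(\min\{\alpha,\beta\}+r)}$. Together with $\ln(1+K\tilde q)=\tilde L(r)$, this proves (6). ∎

**Lemma A.4.** *On the triangle $0\le p\le\min\{r,1-r\}$, we have $F(r,p)\le\max\{E_1,E_2\}$.*

*Proof.* Since $\frac{r-p}{\alpha+p}=\frac{r+\alpha}{\alpha+p}-1$, the function $F$ is convex in $p$. It suffices to examine the three sides.

On the side $p=0$, we have $F\le E_1$. On the side $p=r\le1/2$, the derivative of $F(r,r)$ is $\frac1\beta-\frac1{c+1-r}\ge0$. Thus
$$F(r,r)=L(r)+r/\beta\le E_2\qquad(0\le r\le\tfrac12).\tag{8}$$

On the third side, put $h(p)=F(1-p,p)$ for $0\le p\le1/2$. Differentiation gives
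$$(\alpha+p)^2h'(p)=\psi(p)-(1+2\alpha),\qquad\psi(p)=\frac{(\alpha+p)^2(\beta+c+p)}{\beta(c+p)}.$$
Suppose that $\alpha\le2\beta$. Since $c\ge\beta$,
$$\frac{\psi'(p)}{\psi(p)}=\frac2{\alpha+p}-\frac{\beta}{(c+p)(\beta+c+p)}\ge\frac2{\alpha+p}-\frac1{2\beta+p}>0.$$
So $h'$ can change sign only from negative to positive, and $h$ is largest at an endpoint. The endpoint values are $h(0)\le E_1$ and $h(1/2)=E_2$.

If $\alpha>2\beta$, replacing $\alpha$ by $2\beta$ can only increase $h$. By the previous case, the new function is largest at an endpoint. Its endpoint values are $L(1)+\frac1{2\beta}$ and $L(\frac12)+\frac1{2\beta}$, and both are at most $E_2$. ∎

**Lemma A.5.** *For all $D$ and $y$, we have $\ln\lambda_\sigma^\pm\le\max\{E_1,E_2,E_3\}$.*

*Proof.* For $\lambda_\sigma^+$, combine Lemmas A.3 and A.4. For $\lambda^-_\sigma$, use (6). If $\alpha\le\beta$, that bound is at most $L(r)+r/\alpha\le E_1$. If $\beta<\alpha$ and $r\le1/2$, it is at most $E_2$ by (8).

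In the remaining case, bound the concave function $r/(\beta+r)$ by its tangent at $r=1$:
$$\ln\lambda_\sigma^-\le\tilde L(r)+\frac{1+\beta r}{(\beta+1)^2}.$$
The right side is convex on $[1/2,1]$. At $r=1$, it equals $E_3$. At $r=1/2$, it is at most $L(\frac12)+\frac1{2\beta}=E_2$, because $\beta(\beta+2)\le(\beta+1)^2$. ∎

**Proof of Theorem 3.4.** Take $\sigma=1/K$, so that $\beta=c$.

*Part 1.* The function $F(r,0)$ is concave, with stationary point given by $m+\Delta r=1-m$. Its maximum on $[0,1]$ is therefore at $m+\Delta r=a$, and $E_1=\varepsilon_{\rm I}$. Substitution gives $E_2=\varepsilon_{\rm II}$. Moreover,
$$E_3\le L(1)+\frac1{c+1}\le L(1)+\ln\frac{c+1}{c}=L(0)\le E_1.$$
Lemma A.5 and Theorem 3.3 now give part 1. The lower bound in (3) is $L(0)\le E_1$. The upper bound follows by applying $\ln(1+x)\le x$ to both closed forms.

*Part 2.* Let $D$ consist of $N$ copies of a point at distance $s\in(0,1]$ from $y$. By (7),
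$$\ln\lambda^+_{1/K}=L\Big(\frac{Ns}{N+1}\Big)+N\ln\Big(1+\frac{s}{(N+1)\alpha}\Big)\xrightarrow{N\to\infty}F(s,0).$$
The supremum of these limits is $E_1$.

Next, let $D$ consist of $N\ge2$ distinct unit vectors, and let $y=(\frac12,\frac12,\dots)$. Then $u_i=1/2$ and $w_i=1-1/N$, so
$$\ln\lambda^+_{1/K}=L\Big(\frac{N}{2(N+1)}\Big)+N\ln\Big(1+\frac{1/2-1/N}{(N+1)(\beta+1/N)}\Big)\xrightarrow{N\to\infty}E_2.$$
In both families, $y\notin D$. For $\varepsilon'<\varepsilon^*$, the equality case of Theorem 3.3 thus gives an $\varepsilon$-DP mechanism whose composition violates the $\varepsilon'$-DP inequality by a positive amount. Take $\delta'$ smaller than that amount.

*Part 3.* If $m+M\le1$, then $\alpha\le\beta$, so $E_2\le F(\frac12,0)\le E_1$. Also $a=M$, so $E_1=F(1,0)$. The first family, with $s$ tending to $1$, is available in every metric space of diameter $1$. ∎

**Proof of Theorem 3.5.** At $\sigma=0$, we have $\max\{E_1,E_2,E_3\}=\varepsilon_0$. Hence $\lambda_0^\pm\le e^{\varepsilon_0}$, and we showed above that $\lambda^\pm_{1/K}\le e^{\varepsilon^*}$.

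Fix a pair of neighbors and a direction. Put $t=\Delta r$ and $\lambda_P=1+K(1-m)$. At $\sigma=0$, the coefficient of $\delta$ in Theorem 3.3 is $1-m-t$.

At $\sigma=1/K$, the inequality $\rho_{1/K}(z,z')\le1+K|z-z'|$ and (5) give $\lambda^\pm_{1/K}\le(\lambda_P-Kt)e^{Kt}$. Since $e^x-1\le xe^x$,
$$\lambda^\pm_{1/K}-\lambda_P\le\lambda_P(e^{Kt}-1)-Kte^{Kt}\le(\lambda_P-1)Kte^{Kt}\le K\omega t.$$
The coefficient of $\delta$ is thus at most $1-m+\omega t$.

Average the two inequalities, with weight $\omega/(1+\omega)$ on $\sigma=0$ and weight $1/(1+\omega)$ on $\sigma=1/K$. The terms in $t$ cancel, leaving the guarantee $(\varepsilon^\dagger,(1-m)\delta)$.

The last term of $l_1$ is nonnegative, so $\varepsilon_0\le\varepsilon_{\rm old}$. Both $E_2$ and $F(r,0)$, for $r>0$, strictly decrease in $\sigma$, while $F(0,0)\le E_2$ by (8). It follows that $\varepsilon^*<\varepsilon_0$, and hence $\varepsilon^\dagger<\varepsilon_0$. Finally, as $\varepsilon\to0$, the value $\varepsilon_0$ stays bounded, and both $\omega$ and $\varepsilon^*$ are $O(\varepsilon)$. ∎

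**Proof of Proposition 3.6.** Take $\sigma=1/K$ and put $B=c+1$. Then $\beta=c$, and $m\ge1/2$ gives $\alpha\ge B$. By Theorem 3.3, it suffices to prove $\ln\lambda^\pm_{1/K}\le L(0)$. This is immediate for $D=\varnothing$, so let $N\ge1$.

By (6), $\ln\lambda^-_{1/K}\le\tilde L(r)+\ln\frac{c+r}{c}$. This bound equals $\ln\frac{c+r}{\alpha+r}$ plus a constant, so it increases in $r$. At $r=1$, it is at most $L(1)+\ln\frac{c+1}{c}=L(0)$.

For the other direction, let $\theta$ be the fraction of records in $D$ that differ from $y$. Copies of $y$ have $u_i=0$ and $w_i=\theta$. The other records have $u_i=1$ and $w_i\ge1-\theta$. The average of the brackets in (7) is therefore at most
$$\frac{\theta(1-\theta)}{B-\theta}+\frac{\theta^2}{B+1-\theta}=\frac{\theta}{B-\frac{\theta(1-\theta)}{B+1-2\theta}}\le\frac{\theta}{B-\theta/2},$$
where we used $B+1-2\theta>2(1-\theta)$.

Put $s=\theta/B<1$ and $n=N+1$. The AM–GM inequality gives
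$$\ln\lambda^+_{1/K}-L(0)\le\ln\Big(1-\frac{Ns}{n}\Big)+N\ln\Big(1+\frac{s}{n(1-s/2)}\Big).$$
The right side vanishes at $s=0$, and its derivative is
$$-\frac{N}{n-Ns}+\frac{N}{n-Ns+(n-2)s^2/4}\le0.$$
This proves validity. Optimality is the first observation of the next remark. ∎

**Remark A.6 (Limits on the two parameters).** Consider the neighbors $\varnothing$ and $\{y\}$. Theorem 3.3 shows that every valid pair has $\lambda\ge1+K(1-m)$. The admissible function $f(C)=\delta\,\mathbf 1[y\in C]$ shows that $\gamma\ge1-m$.

Now suppose that $d(x,y)=1$, and put $z=(m+M)/2$. Let $f(C)=\delta G_{k(C)}$, where $k(C)=\mathbf 1[x\notin C]+\mathbf 1[y\in C]$. This function is admissible for small $\delta>0$. Its expectation is $\delta m$ under $\mathcal S(\{x\})$ and $\delta(1+Kz(1-z))$ under $\mathcal S(\{x,y\})$. Validity of $(\lambda,1-m)$ therefore requires
$$\lambda\ge1+\frac{Kz(1-z)}{m}.$$
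This diverges as $m\to0$ with $M$ and $\varepsilon$ fixed, whereas $e^{\varepsilon^*}\le e^K$. So the factor multiplying $\delta$ in Theorem 3.4 cannot in general be replaced by $1-m$.
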